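# SUPERPOLYNOMIAL LOWER BOUNDS FOR DISJUNCTIVE FORMULATIONS: INNER PRODUCT, TOURS, AND CONSTRAINED SYMRETOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *disjunctive formulation* of a set $X$ of binary vectors is a list of polyhedra in the original space whose union contains a binary vector exactly if it belongs to $X$. We show that every disjunctive formulation of the inner product modulo 2 has size $n^{\Omega(\log n)}$, whatever its coefficients. Equivalently, this function requires depth-three OR-AND-threshold circuits of size $n^{\Omega(\log n)}$. The same bound holds for Hamiltonian cycles and spanning trees. It also holds, in every variable order, for the lexicographically maximal vectors of an explicit abelian group with packing or covering constraints on its cycles. These bounds follow from a structural result. For a constant $c>0$ and large $n$, consider a polyhedron with at most $n^{c\ln n}$ inequalities that contains at least an $n^{-c\ln n}$ fraction of $\{0,1\}^n$. It contains nine tenths of the points of a cube that is spanned by at least $n^{3/4}$ disjoint blocks of variables.

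## 1. Introduction

A common way to handle symmetries in a binary program is to keep only the solutions that are lexicographically maximal in their orbits, see Friedman [5]. For a single permutation, this leads to the *symresacks* of Hojny and Pfetsch [10]. For a whole group, it leads to their *symretopes*. Hojny [9] added packing, partitioning, and covering constraints on the cycles of a permutation and used two mechanisms to describe the resulting sets. The first is an integer programming (IP) formulation with few inequalities in the original variables. The second is a case distinction on the first position in which a vector differs from its image.

It is natural to ask whether these two mechanisms together suffice for whole groups. That is, can the lexicographically maximal vectors be split into polynomially many cases, each with an IP formulation of polynomial size? Luks and Roy [16] proved exponential lower bounds for natural lex-leader formulas, and Anders et al. [1] related general symmetry breaking to the certification of graph non-isomorphism. Neither result gives an unconditional answer.

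The difficulty is not specific to symmetry. For a single IP formulation without auxiliary variables, exponential lower bounds were obtained by Jeroslow [11] for parity, and by Kaibel and Weltge [13] for Hamiltonian cycles, spanning trees, and other sets. Such bounds need not survive a case distinction. Parity needs $2^{n-1}$ inequalities, but it is described by a union of at most $n$ hyperplanes.

In circuit complexity, a union of polyhedra is an $\mathsf{OR}\circ\mathsf{AND}\circ\mathsf{THR}$ circuit, that is, a depth-three circuit with linear threshold gates at the bottom. See Hansen and Podolskii [7] for related threshold classes. If all inequalities are clauses, exponential lower bounds are classical, see Håstad [8]. For general inequalities, Kane's bound on the average sensitivity of a polyhedron [14] yields only polynomial lower bounds. The bound of Kabanets et al. [12] for formulas over threshold gates is nearly quadratic. The pseudorandom generator of O'Donnell et al. [17] has seed length polynomial in the inverse error, so it says nothing about polyhedra that contain a superpolynomially small fraction of the cube. To our knowledge, no superpolynomial lower bound was known for an explicit function.

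**Contribution and Outline.** We prove such a bound. After introducing disjunctive formulations, we state our structural result on polyhedra with many binary points (Section 2). We then derive lower bounds of $n^{\Omega(\log n)}$ for the inner product, Hamiltonian cycles, and spanning trees (Section 3). The same section answers the question above. For the switching group of the complete graph, partitioning constraints reduce lexicographic maximality to variable fixings. With packing or covering constraints, no variable order admits a disjunctive formulation of polynomial size.

The structural result is proved by a density increment argument in a small random neighborhood of a generic binary point (Section 4). Suppose that the feasible points in this neighborhood concentrate in a thin slab. We then pair variables whose coefficients nearly cancel. This increases the density by a factor $n^{\Omega(1)}$ and costs only a constant factor in the dimension (Section 5). When no such slab is left and suitable variables have been fixed, we extrapolate from the mean of the feasible points to a point that is almost binary and still has slack. Rounding this point preserves all inequalities simultaneously (Section 6). Open questions conclude the paper (Section 7).

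Several ingredients have predecessors.

- Cubes spanned by blocks, and random quadratic polynomials as hard functions for them, come from Paturi et al. [19].
- Splitting an inequality into a head and a tail is standard, see Servedio [21].
- Pairing nearly equal weights is the idea of the differencing method of Karmarkar and Karp [15].
- Fixing variables to remove correlations follows Raghavendra and Tan [20].
- The proof of Lemma 17 is modeled on the satisfiability coding lemma [18].

The new steps are the extrapolation argument and a form of pairing that approximately preserves a sparse product distribution.

## 2. Disjunctive Formulations and Block Cubes

In this section, we provide the basic definitions and state the structural result. We write $[n]=\{1,\dots,n\}$ and identify sets with their incidence vectors.

**Definition 1.** A *disjunctive formulation* of $X\subseteq\{0,1\}^n$ consists of polyhedra $Q_1,\dots,Q_k\subseteq\mathbb R^n$ such that
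$$X=\{0,1\}^n\cap(Q_1\cup\dots\cup Q_k).$$
If $Q_i$ is given by $s_i$ inequalities, the *size* of the formulation is $\sum_i(s_i+1)$. The minimum size is denoted by $\operatorname{dc}(X)$.

The coefficients are arbitrary real numbers. The polyhedra may overlap and may have fractional vertices.

**Lemma 2.** *Let $X\subseteq\{0,1\}^n$.*

*(a) If $\varphi\colon\mathbb R^m\to\mathbb R^n$ is affine and maps binary vectors to binary vectors, then $\operatorname{dc}(\varphi^{-1}(X)\cap\{0,1\}^m)\le\operatorname{dc}(X)$.*

*(b) If $X$ has a formulation with $s$ inequalities, $k$ auxiliary binary variables, and $\ell$ auxiliary continuous variables, then $\operatorname{dc}(X)\le 2^k(s+1)^{\ell+1}$.*

*Proof.* For (a), take the preimages of the polyhedra. For (b), fix the auxiliary binary variables in all $2^k$ ways and project out the continuous ones. Let $B$ be the coefficient matrix of the latter. Each projection is described by one inequality per extreme ray of $\{\lambda\ge0:\lambda^\top B=0\}$. Such a ray is determined by its support, which is non-empty and has at most $\ell+1$ elements. □

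**Definition 3.** A *block cube* $C$ of dimension $N$ is given by an origin $o\in\{0,1\}^n$ and non-zero *directions* $d_1,\dots,d_N\in\{0,\pm1\}^n$ with disjoint supports such that every $o+d_i$ is binary. Its *points* are the binary vectors $o+\sum_i z_id_i$ with $z\in\{0,1\}^N$.

**Example 4.** For even $n$, the hyperplane $\sum_i x_i=n/2$ contains no edge of the unit cube. However, it contains the block cube with origin $(1,0,1,0,\dots)$ and directions $e_{2i}-e_{2i-1}$, $i\in[n/2]$.

**Theorem 5.** *Let $n$ be sufficiently large and let $t=10^{-5}\ln^2 n$. Let $Q\subseteq\mathbb R^n$ be a polyhedron that is given by at most $e^t$ inequalities and contains at least $e^{-t}2^n$ binary points. Then there is a block cube of dimension at least $n^{3/4}$ such that at least $9/10$ of its points lie in $Q$.*

The proof occupies Sections 4–6.

## 3. Lower Bounds

For $b\in\{0,1\}$, let
$$\mathrm{IP}_k^b=\Big\{(u,w)\in\{0,1\}^{2k}:\ \sum_{i=1}^k u_iw_i\equiv b \pmod 2\Big\}.$$

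**Theorem 6.** *For both values of $b$, we have $\operatorname{dc}(\mathrm{IP}_k^b)\ge k^{\Omega(\log k)}$.*

*Proof.* Let $n=\lfloor\sqrt k\rfloor$ and $N=\lceil n^{3/4}\rceil$. Consider a uniformly random graph on $[n]$ and $N$ disjoint non-empty node sets. With probability $2^{-\binom N2}$, every two of these sets are joined by an even number of edges. There are at most $(n+1)^n$ choices of the sets. Hence, for large $n$, there is a graph $([n],E)$ in which this happens for no choice.

Let $f(x)=\sum_{\{i,j\}\in E}x_ix_j \bmod 2$. On a block cube, $f$ is a multilinear polynomial in $z$ of degree at most two over $\mathbb F_2$. The coefficient of $z_iz_{i'}$ is the parity of the number of edges between the supports of $d_i$ and $d_{i'}$. If the dimension is at least $N$, one of these coefficients is 1. Then $f$ is non-constant in $(z_i,z_{i'})$ for every fixing of the other variables. Thus, $f$ takes each value on at least a quarter of every such block cube, including $\{0,1\}^n$ itself.

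Suppose that $\operatorname{dc}(f^{-1}(b))\le e^t/4$, with $t$ as in Theorem 5. Then one polyhedron of the formulation contains at least $e^{-t}2^n$ binary points. By Theorem 5, $f$ equals $b$ on $9/10$ of a block cube of dimension at least $N$, a contradiction.

Finally, let $(u_\ell,w_\ell)=(x_i,x_j)$ for the $\ell$-th edge $\{i,j\}$, and let all remaining pairs be zero. Lemma 2(a) gives $\operatorname{dc}(\mathrm{IP}_k^b)\ge\operatorname{dc}(f^{-1}(b))>e^t/4$. □

An AND of threshold gates accepts the binary points of a polyhedron, and the negation of a threshold gate is again a threshold gate. This gives the following consequence.

**Corollary 7.** *Every $\mathsf{OR}\circ\mathsf{AND}\circ\mathsf{THR}$ circuit and every $\mathsf{AND}\circ\mathsf{OR}\circ\mathsf{THR}$ circuit for the inner product modulo 2 on $2k$ variables has $k^{\Omega(\log k)}$ gates, even with arbitrary real weights.*

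**Corollary 8.** *Each of the following families of edge sets of the complete graph $K_v$ satisfies $\operatorname{dc}\ge v^{\Omega(\log v)}$:*

- *the sets that connect two given nodes and do not contain the edge between them,*
- *the Hamiltonian cycles, and*
- *the spanning trees.*

*Proof.* Consider the permutations $g=(1,3)$ and $h=(1,2)(3,4)$ of $[4]$. For $u,w\in\{0,1\}$, the product $g^uh^wg^uh^w$ equals $\zeta=(1,3)(2,4)$ if $uw=1$, and it is the identity otherwise.

Let $k=\lfloor(v-4)/16\rfloor$ and take $4k+1$ layers of four nodes each. Join consecutive layers by the perfect matchings $g^{u_1},h^{w_1},g^{u_1},h^{w_1},g^{u_2},\dots$. The incidence vector of this graph is affine in $(u,w)$. Its four paths realize the identity if the inner product is 0, and $\zeta$ otherwise. Thus, node 1 of the first layer is connected to node 1 of the last layer exactly if the inner product is 0.

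Next, join the last layer to the first one according to the 4-cycle $(1,2,4,3)$, and subdivide one of these new edges by the unused nodes. The product of this 4-cycle with $\zeta$ has a fixed point. Hence, the graph is a Hamiltonian cycle if the inner product is 0, and it is disconnected otherwise. After deleting one of the new edges, it is a spanning tree exactly if the inner product is 0. In all three cases, Lemma 2(a) and Theorem 6 apply. □

We now return to symmetry handling. For every edge of $K_v$, introduce a pair of binary variables. For a node set $W$, let $\gamma_W$ exchange the two variables of every edge in the cut $\delta(W)$. These permutations form an abelian group $\Gamma_v$, the *switching group*. Their non-trivial cycles are the pairs.

Fix any order of the variables. Let $X_v$ be the set of binary vectors that are lexicographically maximal in their $\Gamma_v$-orbits, that is, the vertex set of the symretope. Let $X_v^{\le}$, $X_v^{=}$, and $X_v^{\ge}$ consist of the vectors in $X_v$ with at most, exactly, and at least one 1-entry per pair.

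**Theorem 9.** *For every order of the variables,*

- *$X_v^=$ is described by the partitioning constraints and $v-1$ variable fixings, and*
- *each of $X_v^{\le}$, $X_v^{\ge}$, and $X_v$ satisfies $\operatorname{dc}\ge v^{\Omega(\log v)}$.*

*Proof.* Write the earlier variable of each pair first, and order the edges by their first variables. Call an edge *positive* if its pair is $(1,0)$, *negative* if it is $(0,1)$, and *neutral* otherwise.

The comparison of $x$ and $\gamma_W(x)$ is decided by the earliest non-neutral edge of $\delta(W)$. The image is larger exactly if this edge is negative. Consequently, $x\in X_v$ if and only if the ends of every negative edge are connected by earlier non-neutral edges.

Under partitioning constraints, no edge is neutral. The condition then says that the edges of the greedy spanning tree are positive.

For the second claim, make the last edge negative. Given a set $y$ of other edges, assign the pair $(y_e,0)$ to edge $e$ in the packing and unconstrained cases, and the pair $(1,1-y_e)$ in the covering case. The resulting vector is lexicographically maximal exactly if $y$ connects the ends of the last edge. Lemma 2(a) and Corollary 8 yield the claim. □

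**Remark 10.** By Lemma 2(b), consider any formulation of one of the hard sets in Corollary 8 or Theorem 9 with $s$ inequalities, $k$ auxiliary binary variables, and $\ell$ auxiliary continuous variables. It satisfies $k+(\ell+1)\log(s+1)=\Omega(\log^2v)$.

## 4. Generic Block Cubes

For the rest of the paper, fix a polyhedron $Q=\{x:Ax\le b\}$ with $s\le e^t$ rows as in Theorem 5, and put
$$r=\lceil n^{1/300}\rceil,\qquad \eta=r^{-12},\qquad q=r^{-38}.$$
All estimates are for large $n$, and all implied constants are absolute. We have $\ln r\le t=o(r)$. Thus, a probability of $e^{-\Omega(r)}$ keeps this form when it is multiplied by $e^{O(t)}$.

### 4.1. Tools and Notation

We use Bernstein's inequality [2] in the following form. Let $Y$ be a sum of independent random variables, each within $\delta$ of its mean, and let $\operatorname{Var}Y\le\delta^2$. Then
$$\Pr\big[|Y-\mathbb EY|>r\delta/4\big]\le e^{-\Omega(r)}.\tag{1}$$

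We write $D(\cdot\|\cdot)$ for the relative entropy, $\operatorname{kl}(u,p)$ for the relative entropy of two Bernoulli distributions, and $I(\cdot\,;\cdot)$ for the mutual information. We use the chain rule, convexity, and Pinsker's inequality $D\ge2\,\mathrm{TV}^2$, where $\mathrm{TV}$ is the total variation distance. We also use *superadditivity*: if $\mu$ is a product measure, then $D(\nu\|\mu)$ is at least the sum of the relative entropies of the one-dimensional marginals. See [2] for these facts.

Taylor's formula gives
$$\operatorname{kl}(u,p)\ge\frac{(u-p)^2}{2(p+|u-p|)}.\tag{2}$$
Hence, $|u-p|\le\sqrt{2p\operatorname{kl}(u,p)}+2\operatorname{kl}(u,p)$. If $|a_i|\le m$ for all $i$ and $\sum_i\operatorname{kl}(u_i,p_i)\le K$, the Cauchy–Schwarz inequality yields
$$\sum_i|a_i|\,|u_i-p_i|\le\Big(2K\sum_ip_ia_i^2\Big)^{1/2}+2mK.\tag{3}$$

Let $C$ be a block cube of dimension $N$. In its coordinates, row $j$ of $Q$ reads $\sum_ia_{ji}z_i\le\beta_j$, where $a_{ji}=A_jd_i$ and $\beta_j=b_j-A_jo$. Let $X_C$ be the set of all $z\in\{0,1\}^N$ that satisfy every row. Let $\mu$ be the product measure on $\{0,1\}^N$ in which each coordinate is 1 with probability $\eta$. The *density* of $C$ is $\rho(C)=\mu(X_C)$. If it is positive, $\nu$ denotes $\mu$ conditioned on $X_C$, and $\nu_i=\mathbb E_\nu z_i$.

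For each row $j$, sort the coordinates by non-increasing $|a_{ji}|$. Ties are broken by the smallest element of the support of $d_i$. The *head* $H_j$ consists of the first $r^{20}$ coordinates, and the *extended head* $P_j$ of the first $r^{70}$. If there are fewer coordinates, we take all of them. The *tail* is $T_j=[N]\setminus H_j$. Let $m_j$ be the $r^{20}$-th largest value of $|a_{ji}|$, or 0 if $N<r^{20}$. Define
$$h_j(z)=\sum_{i\in H_j}a_{ji}z_i,\qquad y_j(z)=\sum_{i\in T_j}a_{ji}z_i,$$
$$\sigma_j=\Big(\eta\sum_{i\in T_j}a_{ji}^2\Big)^{1/2},\qquad \tau_j=\max\{\sigma_j,\ r^3m_j\}.$$

### 4.2. Pinning and Pairing

We modify block cubes by two operations. *Pinning* along row $j$ fixes the coordinates in $P_j$ to some values. The directions of the new cube do not depend on these values.

The second operation is random. It relies on the following lemma.

**Lemma 11.** *Let $M$ be a multiple of 3 with $V:=M\eta(1-\eta)\ge r^{20}$. There is a random pair $(L^+,L^-)$ in $\{0,\dots,2M/3\}^2$ with the following property. Let $B\sim\operatorname{Bin}(M/3,\eta)$ be independent of this pair, and let $B^+,B^-\sim\operatorname{Bin}(M,\eta)$ be independent. Then*
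$$\Pr[B+L^+=k^+,\ B+L^-=k^-]\ge(1-r^{-6})\Pr[B^+=k^+,\ B^-=k^-]$$
*whenever $|k^\pm-\eta M|\le r\sqrt V$.*

*Proof.* We take for $(L^+,L^-)$ a discretized Gaussian whose negative correlation cancels the correlation caused by $B$. The calculation is given in Appendix A. □

Fix a row $j$. The *sign* of coordinate $i$ is the sign of $a_{ji}$. If $a_{ji}=0$, it is the sign of the first non-zero entry of $d_i$. Split $T_j$ into the *classes*
$$\big\{i\in T_j:\ (1-r^{-2})^{\ell}m_j<|a_{ji}|\le(1-r^{-2})^{\ell-1}m_j\big\},\qquad \ell\in[r^3],$$
and a last class of the remaining coordinates, which satisfy $|a_{ji}|\le e^{-r}m_j$. A class is *large* if it has at least $r^{33}$ elements. It is *balanced* if each sign occurs on at least a third of it.

*Pairing* along row $j$ performs the following steps independently for every large balanced class $K$, where $M=3\lfloor|K|/9\rfloor$.

1. Choose a uniformly random sequence of $M$ distinct positive coordinates of $K$. Independently, choose such a sequence of negative coordinates.
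2. For $\ell\le M/3$, merge the $\ell$-th members $i$ and $i'$ of the two sequences into one coordinate with direction $d_i+d_{i'}$.
3. Draw $(L^+,L^-)$ as in Lemma 11. Fix the next $L^+$ members of the first sequence and the next $L^-$ members of the second to 1. Fix the remaining members of both sequences to 0.

Every coordinate that occurs in no sequence is fixed independently, to 1 with probability $\eta$ and to 0 otherwise. The result is a random block cube $C'$ whose points are points of $C$. Let $\mu'$ be its product measure with rate $\eta$. Drawing first $C'$ and then a point from $\mu'$ defines a distribution $\tilde\mu$ on $\{0,1\}^N$.

**Lemma 12.** *Every $F\subseteq\{0,1\}^N$ satisfies*
$$(1-r^{-2})\mu(F)-e^{-\Omega(r)}\le\tilde\mu(F)\le\mu(F)+2r^{-2}.$$

*Proof.* Condition on the sets underlying the sequences. Under both $\mu$ and $\tilde\mu$, the pairs of sets belonging to different classes are independent of each other and of the remaining coordinates. The remaining coordinates have the same distribution in both cases.

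On the two sets of one class, both distributions are invariant under permuting either set. Hence, their ratio equals the ratio of the distributions of the two numbers of 1-entries. By (1), all these numbers lie in the range of Lemma 11 outside a set of $\mu$-measure $e^{-\Omega(r)}$. Outside this set,
$$\tilde\mu(z)\ge(1-r^{-6})^{r^3+1}\mu(z)\ge(1-r^{-2})\mu(z).$$
This proves the lower bound. The upper bound follows by applying it to the complement of $F$. □

### 4.3. Genericity

We need the signs of the coefficients to behave like random signs, even after many adaptively chosen operations.

**Definition 13.** A block cube is *0-generic* if every row $j$ satisfies the following conditions.

- (G1) $\mu[h_j(z)\ge r^3m_j]\ge1/3$.
- (G2) For $J=T_j$ and for $J=[N]$, we have $\eta\big|\sum_{i\in J}a_{ji}\big|\le r^{-2}\big(\eta\sum_{i\in J}a_{ji}^2\big)^{1/2}$.
- (G3) Every large class is balanced.

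It is *$(k+1)$-generic* if it is 0-generic and each of the $2s$ pinning and pairing operations yields a $k$-generic cube with probability at least $1-e^{-r}$.

By induction, being $k$-generic depends only on the set of directions.

**Lemma 14.** *There is an $r^6$-generic block cube of dimension $n$ and density at least $e^{-t}/2$.*

*Proof.* Call a random set of directions *symmetric* if, given the directions up to sign, their signs are independent and uniform.

Pinning clearly preserves symmetry. So does pairing. Indeed, negate the two old directions that form one merged pair. This does not change the probability of the old directions, the classes, or the number of coordinates of each sign in a class. The same matching is therefore still admissible and has the same probability. The only effect on the new directions is that one of them is negated.

We next show that a symmetric set of directions fails to be 0-generic with probability at most $p_0:=\exp(-r^8/3)$. Condition on the directions up to sign and fix a row. Condition (G2) is equivalent to $|\sum_Ja_{ji}|\le r^4(\sum_Ja_{ji}^2)^{1/2}$. By Hoeffding's inequality, (G2) fails with probability at most $4\exp(-r^8/2)$, and (G3) with probability at most $2(r^3+1)\exp(-r^{33}/18)$.

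For (G1), first let both $z\sim\mu$ and the signs be random. If $m_j=0$, then $h_j(z)\ge0$ with probability at least $1/2$. If $m_j>0$, then $z$ has at least $r^8/2$ ones in $H_j$ with probability $1-o(1)$. By Erdős [3], a sum of $k$ randomly signed numbers of absolute value at least $m_j$ lies in a given open interval of length $2m_j$ with probability $O(k^{-1/2})$. For such $z$, we therefore have $|h_j(z)|<r^3m_j$ with probability $O(1/r)$. In both cases, the event in (G1) has probability at least $1/2-o(1)$.

We now use the entropy argument for read-$k$ families [6]. Suppose that (G1) fails with probability $p>0$. Let $\upsilon$ be the uniform distribution of the signs, and let $\pi$ be $\upsilon$ conditioned on failure. Write $\upsilon_z$ and $\pi_z$ for their marginals on the support of $z$. For given $z$, the event in (G1) depends only on these signs. Hence, $\mathbb E_z\mathrm{TV}(\pi_z,\upsilon_z)\ge1/6-o(1)$. Shearer's inequality states that
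$$\mathbb E_zD(\pi_z\|\upsilon_z)\le\eta D(\pi\|\upsilon)=\eta\ln(1/p).$$
Together with Pinsker's inequality, this gives $p\le\exp(-r^{12}/25)$. A union bound over the rows yields the bound $p_0$.

By induction, a symmetric set of directions fails to be $k$-generic with probability at most $p_k:=e^{2rk}p_0$. Indeed, the operations preserve symmetry, so Markov's inequality bounds the failure probability for $k+1$ by $p_0+2se^rp_k\le p_{k+1}$. In particular, $p_{r^6}\le e^{-r}$.

Finally, choose $o\in\{0,1\}^n$ uniformly and let $d_i=(1-2o_i)e_i$. These directions are symmetric. The expected density is the fraction of binary points in $Q$, which is at least $e^{-t}$. Since $e^{-r}\le e^{-t}/2$, the lemma follows. □

## 5. Increasing the Density

In this section, we show that two kinds of rows allow us to make progress. For a block cube of positive density, define
$$\Phi(C)=\sum_i\operatorname{kl}(\nu_i,\eta),\qquad \Psi(C)=\ln\frac1{\rho(C)}-\frac{\Phi(C)}r.$$
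Since $D(\nu\|\mu)=\ln(1/\rho(C))$, superadditivity gives
$$0\le\Phi(C)\le\ln\frac1{\rho(C)},\qquad \Big(1-\frac1r\Big)\ln\frac1{\rho(C)}\le\Psi(C)\le\ln\frac1{\rho(C)}.\tag{4}$$

For a row $j$, let $\nu_{P_j}$ and $\mu_{P_j}$ be the marginals on the extended head, and put
$$K_j=D(\nu_{P_j}\|\mu_{P_j}),\qquad I_j=\sum_{i\notin P_j}I(z_i;z_{P_j}),\quad z\sim\nu.$$
The row is *informative* if $K_j+I_j>r^{-4}$. It is *thin* if $\tau_j=\sigma_j>0$ and $\nu[y_j(z)\in J]\ge1/10$ for some closed interval $J$ of length $\sigma_j/r$.

**Lemma 15.** *If row $j$ is informative, then some pinning along $j$ yields a cube $C'$ of positive density with $\Psi(C')\le\Psi(C)-r^{-5}$.*

*Proof.* Draw the values $\xi$ of the pinned coordinates from $\nu_{P_j}$. Then $\rho(C')=\rho(C)\,\nu_{P_j}(\xi)/\mu_{P_j}(\xi)$. Hence,
$$\mathbb E\ln(1/\rho(C'))=\ln(1/\rho(C))-K_j.$$
Moreover, superadditivity on $P_j$ gives
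$$\mathbb E\,\Phi(C')=\sum_{i\notin P_j}\big(\operatorname{kl}(\nu_i,\eta)+I(z_i;z_{P_j})\big)\ge\Phi(C)-K_j+I_j.$$
Thus, $\mathbb E\,\Psi(C')\le\Psi(C)-(1-1/r)K_j-I_j/r\le\Psi(C)-r^{-5}$. □

**Lemma 16.** *Let $C$ be $(k+1)$-generic with dimension $N\ge n^{0.9}$ and density at least $e^{-2t}$. If some row is thin, then there is a $k$-generic cube $C'$ of positive density and dimension at least $N/11$ with $\Psi(C')\le\Psi(C)-\frac13\ln r$.*

*Proof.* Let $j$ be thin with interval $J$, and omit the index $j$. Let $C'$ arise by pairing along this row. By (G3), its dimension is at least
$$\frac{N-r^{20}-(r^3+1)r^{33}}{10}\ge\frac N{11}.$$

On $C'$, the old tail has the form $y=\theta(C')+\sum_pa'_pz'_p$. Here, $\theta(C')$ is the contribution of the fixed coordinates, and the $a'_p$ are the coefficients of the row in $C'$.

Each $a'_p$ is the sum of two coefficients $a_i,a_{i'}$ of opposite sign from one class. Therefore, $|a'_p|\le r^{-2}\max\{|a_i|,|a_{i'}|\}$ or $|a'_p|\le e^{-r}m$. Since $m\le\sigma/r^3$, we obtain
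$$|a'_p|\le\sigma/r^2,\qquad \eta\sum_p(a'_p)^2\le2\sigma^2/r^4.$$
If $C'$ is 0-generic, then (G2) for $C'$ and (1) with $\delta=2\sigma/r^2$ yield
$$\mu'\big[|y-\theta(C')|>\sigma/r\big]\le e^{-\Omega(r)}.\tag{5}$$

Let $\mathcal E$ be the event that $C'$ is $k$-generic and that $\theta(C')$ has distance at most $\sigma/r$ from $J$. We show that $\mathcal E$ is unlikely, but carries a constant share of the density.

Under $\mu$, the tail $y$ has variance $(1-\eta)\sigma^2$, and each summand is within $m$ of its mean. By the Berry–Esseen theorem [4], its distribution function is within $O(m/\sigma)$ of the corresponding normal one. Let $J'$ be $J$ extended by $2\sigma/r$ on both sides. Then $\mu[y\in J']=O(1/r)$. By (5) and Lemma 12,
$$\tfrac12\Pr[\mathcal E]\le\tilde\mu[y\in J']=O(1/r).$$

On the other hand, let $F=X_C\cap\{y\in J\}$. Thinness gives $\mu(F)\ge\rho(C)/10$, so Lemma 12 yields $\tilde\mu(F)\ge\rho(C)/11$. Cubes that are not $k$-generic contribute at most $e^{-r}$ to $\tilde\mu(F)$. By (5), the other cubes outside $\mathcal E$ contribute $e^{-\Omega(r)}$. Consequently,
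$$\mathbb E\big[\rho(C')\,\mathbf 1_{\mathcal E}\big]\ge\rho(C)/12.$$

Hence, some $C'$ in $\mathcal E$ has density $\Omega(r)\rho(C)\ge\sqrt r\,\rho(C)$. By (4),
$$\Psi(C')\le\Psi(C)+2t/r-\tfrac12\ln r\le\Psi(C)-\tfrac13\ln r.\qquad\square$$

## 6. Extrapolation and Rounding

It remains to treat cubes without informative or thin rows. We will choose a random set $S\subseteq[N]$ at a rate close to $q$, which is far below $\eta$, and show that it is feasible with high probability.

Concentration controls the effect of $S$ on the tails. It does not control the heads, because $S$ may meet the heads of many rows. We deal with the heads first. Call a pair $(z,S)$ *bad* if some row $j$ satisfies
$$h_j(z\cup S)+y_j(z)>\beta_j+\tau_j/r^2.\tag{6}$$

**Lemma 17.** *Let $C$ be 0-generic with density at least $e^{-2t}$. Let $S$ contain each $i$ independently with probability $q_i\le2q$, and let $z\sim\nu$ be independent of $S$. Then $(z,S)$ is bad with probability at most $r^{-3}$.*

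*Proof.* Let $p=r^{-20}/2$. Generate $S$ in two stages, independently of $z$. First, choose a set $U$ that contains each coordinate independently with probability $p$. Then put each $i\in U$ into $S$ with probability $q_i/p$. Let $z^0=z\setminus U$.

Let $\mathcal G$ be the event that $|y_j(z\cap U)|\le\tau_j/(2r^2)$ for all $j$. If $z$ were drawn from $\mu$, then $y_j(z\cap U)$ would have variance at most $p\sigma_j^2$. By (G2), its mean would have absolute value at most $p\sigma_j/r^2$. Apply (1) with $\delta=\tau_j/r^3$, take a union bound, and use $\nu\le e^{2t}\mu$. This shows that $\mathcal G$ fails with probability $e^{-\Omega(r)}$.

Given $(U,z^0)$, call row $j$ *critical* if
$$h_j(z^0\cup U)+y_j(z^0)>\beta_j+\tau_j/(2r^2).$$
Let $\mathcal F$ be the family of subsets of $U$ that contain $H_j\cap U$ for some critical row $j$. This family is closed under taking supersets within $U$. Put $\alpha=\Pr[S\in\mathcal F\mid U,z^0]$.

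Suppose that $(z,S)$ is bad, and fix a row $j$ satisfying (6). Given $(z,S)$, each coordinate outside $S$ lies in $U$ with probability at most $p$. Thus, $H_j\cap U\subseteq S$ with probability at least $1/2$. In this case, $h_j(z\cup S)=h_j(z^0\cup U)$. If $\mathcal G$ holds as well, then $j$ is critical and $S\in\mathcal F$. Therefore,
$$\tfrac12\Pr[(z,S)\text{ is bad}]\le\mathbb E\alpha+e^{-\Omega(r)}.\tag{7}$$

If $z\in X_C$ and $\mathcal G$ holds, then $z\cap U\notin\mathcal F$. Otherwise, some critical row $j$ would satisfy $h_j(z)=h_j(z^0\cup U)$, and $z$ would violate this row.

Under $\mu$ and given $(U,z^0)$, the set $z\cap U$ contains each element of $U$ independently with probability $\eta\ge r^5\cdot2q/p$. It can thus be coupled to contain $r^5$ independent copies of $S$, each drawn given $U$. Hence, the event that $\alpha\ge r^{-4}$ and $z\cap U\notin\mathcal F$ has probability at most $(1-r^{-4})^{r^5}\le e^{-r}$ under $\mu$.

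Under $\nu$, it follows that $\Pr[\alpha\ge r^{-4}]\le e^{2t-r}+e^{-\Omega(r)}$. Thus, $\mathbb E\alpha\le2r^{-4}$, and (7) proves the lemma. □

The next lemma contains the extrapolation step. The mean of $\nu$ is $\eta\mathbf 1+v$ for some vector $v$. We replace $\eta$ by $q$ and keep the small entries of $v$. By genericity, this barely changes the means of the tails, while it removes almost all of their variance.

**Lemma 18.** *Let $C$ be 0-generic with dimension $N\ge n^{0.9}$ and density at least $e^{-2t}$. Suppose that no row is informative or thin. Then there are $q_i\in[q/2,2q]$ such that the random set $S$ containing each $i$ independently with probability $q_i$ lies in $X_C$ with probability $1-o(1)$.*

*Proof.* Let $v_i=\nu_i-\eta$. Put $w_i=v_i$ if $|v_i|\le q/2$, and $w_i=0$ otherwise. Define $q_i=q+w_i$. If $|v_i|>q/2$, then (2) gives $\operatorname{kl}(\nu_i,\eta)\ge|v_i|q/(8\eta)$. Since $\Phi(C)\le2t$, we get
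$$\sum_i|v_i-w_i|\le16\,t\,r^{26}.\tag{8}$$

With probability $1-o(1)$, the set $S$ has the following properties:

- (S1) $\nu[(z,S)\text{ is bad}]\le r^{-2}$.
- (S2) $|S\cap H_j|\le r$ for all $j$.
- (S3) $y_j(S)\le\sum_{i\in T_j}a_{ji}q_i+\tau_j/r^2$ for all $j$.

Indeed, (S1) follows from Lemma 17 and Markov's inequality. Property (S2) fails with probability at most $s(2qr^{20})^r$. Property (S3) follows from (1) with $\delta=\tau_j/r^3$.

Fix such a set $S$ and a row $j$, and omit the index $j$. We show that $S$ satisfies this row.

The row is not informative, so $\mathrm{TV}(\nu_P,\mu_P)\le r^{-2}$. Let $G=\{z\in X_C:h(z)\ge r^3m\}$. By (G1), $\nu(G)\ge1/4$. Let $F$ consist of those $z\in G$ for which $(z,S)$ is bad or $z$ meets $S\cap H$. By (S1) and (S2),
$$\nu(F)\le r^{-2}+(r\eta+r^{-2})\le3r^{-2}.$$
Thus, $G'=G\setminus F$ satisfies $\nu(G')\ge1/5$.

**Claim 19.** *We have $\mathbb E_\nu[y\mid G']=\sum_{i\in T}a_iq_i+O(t\tau/r^2)$.*

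*Proof.* We first pass from $G'$ to $G$. If $E\subseteq X_C$ is non-empty, then $\nu$ conditioned on $E$ has relative entropy at most $2t+\ln(1/\nu(E))$ with respect to $\mu$. Superadditivity and (3) give
$$\big|\mathbb E_\nu[y\mid E]-\mathbb E_\mu y\big|=O\big(\tau\,(t+\ln(1/\nu(E)))\big).$$
If $F$ is empty, then $G'=G$. Otherwise, this estimate for $E=G$ and $E=F$ yields
$$\mathbb E_\nu[y\mid G']-\mathbb E_\nu[y\mid G]=\frac{\nu(F)}{\nu(G')}\big(\mathbb E_\nu[y\mid G]-\mathbb E_\nu[y\mid F]\big)=O(t\tau/r^2).$$

Let $u_i=\mathbb E_\nu[z_i\mid G]$, so that $\mathbb E_\nu[y\mid G]=\sum_Ta_iu_i$. We compare $u_i$ with $\eta+w_i$, separately on $P\setminus H$ and outside $P$.

Under $\nu$, the event $G$ is determined by $z_H$. The chain rule, convexity, and superadditivity give
$$\sum_{i\in P\setminus H}\operatorname{kl}(u_i,\eta)\le\frac{K}{\nu(G)}\le4r^{-4},\qquad \sum_{i\in P\setminus H}\operatorname{kl}(\nu_i,\eta)\le K\le r^{-4}.$$
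Since $|w_i|\le|v_i|$, Inequality (3) implies
$$\sum_{i\in P\setminus H}|a_i|\,|u_i-\eta-w_i|=O(\tau/r^2).\tag{9}$$

For $i\notin P$, convexity gives $\nu(G)\operatorname{kl}(u_i,\nu_i)\le I(z_i;z_P)$. Hence, $\sum_{i\notin P}\operatorname{kl}(u_i,\nu_i)\le4r^{-4}$. Moreover, (3) and $m\le\tau/r^3$ show that
$$\sum_{i\in T}\nu_ia_i^2\le\sigma^2+m\sum_{i\in T}|a_i||v_i|\le\sigma^2+m\big(2\sigma\sqrt t+4mt\big)\le2\tau^2.$$
Applying (3) with $p_i=\nu_i$ therefore gives
$$\sum_{i\notin P}|a_i|\,|u_i-\eta-v_i|=O(\tau/r^2).\tag{10}$$

Every coefficient outside $P$ is at most as large in absolute value as each of the $r^{70}-r^{20}$ coefficients in $P\setminus H$. By the definition of $\sigma$, its absolute value is thus at most $2\sigma r^{-29}$. Together with (8), this yields
$$\sum_{i\notin P}|a_i|\,|v_i-w_i|=O(t\tau/r^3).\tag{11}$$

By (9)–(11), $\sum_Ta_iu_i=\sum_Ta_i(\eta+w_i)+O(\tau/r^2)$. Finally, replacing $\eta$ by $q$ changes the sum by at most $\sigma/r^2$, because of (G2). ◊

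Let $z^\star$ maximize $y$ over $G'$, and put $\Delta=y(z^\star)-\mathbb E_\nu[y\mid G']\ge0$. We claim that
$$r^3m+\Delta\ge\tau/(2r).\tag{12}$$
This is clear if $\tau=r^3m$. Otherwise, $\tau=\sigma>0$. Since the row is not thin, $y$ lies in $[y(z^\star)-\sigma/r,\ y(z^\star)]$ with $\nu$-probability less than $1/10\le\nu(G')/2$. Hence, $y$ lies below this interval on at least half of the mass of $G'$, and $\Delta\ge\sigma/(2r)$.

The pair $(z^\star,S)$ is not bad, and $z^\star$ is disjoint from $S\cap H$. Therefore,
$$h(S)+r^3m+y(z^\star)\le h(z^\star\cup S)+y(z^\star)\le\beta+\tau/r^2.$$
By (S3) and Claim 19, $y(S)\le y(z^\star)-\Delta+O(t\tau/r^2)$. Combining these estimates with (12) gives
$$h(S)+y(S)\le\beta-\frac{\tau}{2r}+O\Big(\frac{t\tau}{r^2}\Big)\le\beta.$$
The row was arbitrary, so $S\in X_C$. □

We are now able to prove the structural result.

*Proof of Theorem 5.* Start with the cube from Lemma 14, which satisfies $\Psi\le t+1$. As long as there is an informative or a thin row, apply Lemma 15 or Lemma 16. We check that their hypotheses remain valid.

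The potential $\Psi$ is non-negative and decreases in every step. By (4), the density stays at least $e^{-2t}$. Each step decreases $\Psi$ by at least $r^{-5}$, so there are at most $(t+1)r^5<r^6$ steps. Each step turns a $(k+1)$-generic cube into a $k$-generic one. For pinning, this holds because the new directions do not depend on the pinned values.

Lemma 16 is applied at most $3(t+1)/\ln r\le\frac1{100}\ln n$ times. Each pinning removes $r^{70}$ coordinates. Thus, the dimension is always at least
$$n\cdot11^{-(\ln n)/100}-r^{76}\ge n^{0.9}.$$

The process therefore ends in a cube to which Lemma 18 applies. Generate the set $S$ of that lemma in two stages. First, choose $R\subseteq[N]$ by including each $i$ independently with probability $2q_i$. Then let $S$ be a uniformly random subset of $R$.

By Markov's inequality, with probability $1-o(1)$ at least $9/10$ of the subsets of $R$ lie in $X_C$. Also with probability $1-o(1)$, we have $|R|\ge qN/2\ge n^{3/4}$. For a set $R$ with both properties, the directions $d_i$, $i\in R$, span the required block cube. □

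## 7. Conclusion

We have shown that case distinctions over small IP formulations cannot describe the inner product, Hamiltonian cycles, or spanning trees in polynomial size, whatever coefficients are used. For lexicographic symmetry handling, this separates single permutations from groups. It also separates partitioning constraints from packing constraints, although both lead to formulations of linear size for a single permutation [9].

Our bound is only quasi-polynomial. Each pairing gains $\Omega(\log n)$ in the logarithm of the density and loses a constant factor in the dimension, so it can be used only $O(\log n)$ times. An exponential bound by this approach would require cancelling many rows with only a polynomial loss in the dimension. We leave this open. Moreover, Theorem 9 concerns lexicographic representatives, and it does not exclude small disjunctive formulations for other choices of orbit representatives.

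## Appendix A. Missing Proof

*Proof of Lemma 11.* Let $\phi_c$ be the density of the centered normal distribution with variance $c$. We use the local de Moivre–Laplace theorem, which follows from Stirling's formula [4]. If a binomial distribution has variance $V'\ge1$, then a value at $x$ standard deviations from its mean has probability
$$\frac{\phi_1(x)}{\sqrt{V'}}\Big(1+O\Big(\frac{1+|x|^3}{\sqrt{V'}}\Big)\Big),$$
provided that $|x|^3=o(\sqrt{V'})$. In all applications below, the relative error is $O(r^{-7})$.

Let $\psi$ be the density of the centered normal distribution on $\mathbb R^2$ with covariance matrix
$$\begin{pmatrix}2/3&-1/3\\-1/3&2/3\end{pmatrix}.$$
Add an independent centered normal variable $u$ of variance $1/3$ to both coordinates. The result is a standard normal vector $(x^+,x^-)$. Given this vector, $u$ has mean $(x^++x^-)/3$ and variance $1/9$. Hence,
$$\phi_{1/3}(u)\,\psi(x^+-u,\,x^--u)=\phi_1(x^+)\,\phi_1(x^-)\,\phi_{1/9}\Big(u-\frac{x^++x^-}3\Big).\tag{13}$$

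For integers $\ell^+,\ell^-$, put $\lambda^\pm=(\ell^\pm-2\eta M/3)/\sqrt V$. Define
$$\Pr[(L^+,L^-)=(\ell^+,\ell^-)]=\frac{\psi(\lambda^+,\lambda^-)}{ZV}\qquad\text{if }|\lambda^+|,|\lambda^-|\le4r,$$
and let all other pairs have probability 0. The support lies in $\{0,\dots,2M/3\}^2$. The normalizing constant $Z$ is part of a Riemann sum of $\psi$ with mesh $V^{-1/2}$, so $Z\le1+O(V^{-1/2})$.

Let $x^\pm=(k^\pm-\eta M)/\sqrt V$, so that $|x^\pm|\le r$. For an integer $k$, put $u_k=(k-\eta M/3)/\sqrt V$. Summing only over the values $k$ of $B$ with $|u_k|\le3r$ gives
$$\Pr[B+L^+=k^+,\ B+L^-=k^-]\ge\big(1-O(r^{-7})\big)\sum_{|u_k|\le3r}\frac{\phi_{1/3}(u_k)}{\sqrt V}\cdot\frac{\psi(x^+-u_k,\,x^--u_k)}{V}.$$
By (13), the sum equals
$$\frac{\phi_1(x^+)\,\phi_1(x^-)}V\cdot\frac1{\sqrt V}\sum_{|u_k|\le3r}\phi_{1/9}\Big(u_k-\frac{x^++x^-}3\Big).$$
The first factor is $(1+O(r^{-7}))\Pr[B^+=k^+,\ B^-=k^-]$. The second is a Riemann sum of a normal density over a range that extends at least $2r$ to either side of its mean. It is thus at least $1-O(V^{-1/2})-e^{-r}$. The total relative loss is $O(r^{-7})$, which is at most $r^{-6}$. □
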